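# Exact Bi-objective Team Formation with One Noisy Price per Expert and Bounded Rivalry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of staffing a project from a social network so that a linear combination of the personnel cost and the sum of distances is minimized. The problem is NP-hard, and the known polynomial-time guarantee is a ratio of 2. We show that it can be solved exactly when the price of each expert carries independent uniform noise and the *rivalry* of the instance is at most a constant $K$. The rivalry measures how many experts compete for an average skill, and how far apart they are relative to the noise. The network, the skill sets and the base prices are otherwise arbitrary, and one price may be shared by any number of skills. Our algorithm is randomized and takes time $N^{O(K^2)}$, where $N$ counts experts and skills. With high probability it lists every team that no single replacement improves. This yields the exact top-$k$ teams. If the scaled diameter of the network is at most $N$, it also yields the exact tradeoff curve over the range where the rivalry is at most $K$. Under the randomized Exponential Time Hypothesis, the exponent cannot be reduced to $o(K^2)$.

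## 1 Introduction

A project team should be affordable, and its members should find it easy to work together. Kargar, An and Zihayat [11] express both goals by one cost function with a tradeoff parameter $\lambda$. They show that minimizing it is NP-hard, and they give a 2-approximation algorithm and three heuristics. In their experiments with four skills, the best heuristic is within 0.3% of the optimum. Their only exact method is exhaustive search, which becomes unusable at eight skills.

The hardness in [11] is inherited from the communication cost and does not involve the prices. In this paper we ask whether the prices can make the problem easier. We let an adversary choose the network, the skill sets and a base price for each expert. Each price is then perturbed by independent uniform noise of width $\delta$, and we must find the exact optimum for the perturbed prices.

We prove that this takes polynomial time, with high probability, whenever a parameter $\kappa$ called the rivalry is bounded. For example, if each skill has at most $k$ holders, any two of them within distance $\Delta$, then
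$$\kappa\le k^2\left(1+\frac{4\lambda\Delta}{(1-\lambda)\delta}\right).$$
The diameter of the network and the number of skills per expert are unrestricted. The exponent of the running time is $O(\kappa^2)$, which is optimal under the randomized Exponential Time Hypothesis (ETH).

The algorithm estimates the *effective price* of each expert, which is the price plus a multiple of the average distance to the unknown team. It doubles the precision in each round, and it is fast if few effective prices are nearly tied. There are two obstacles. First, an expert charges one price for all skills. Skills may therefore far outnumber the random variables, and one near tie can leave a constant fraction of the project undecided. Second, the effective prices depend on the team, which depends on the noise. Our main tool is a transfer lemma. Up to a polynomial factor in probability, the effective prices of *every* locally optimal team behave like independent uniform variables once they are reduced modulo the noise width.

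Section 2 reviews related work. Section 3 defines the problem and proves the lower bound. Section 4 gives the algorithm and its analysis. Section 5 treats top-$k$ teams and the tradeoff curve, and Section 6 concludes.

## 2 Related Work

Team formation in social networks was introduced in [14]. The sum of distances and the search for top-$k$ teams come from [10], and workload is considered in [1]. Personnel costs are added in [11]. Budgets and approximate Pareto sets are studied in [12], and approximate frontiers between coverage and cost in [18]. A 2-approximation for essentially the same objective appears in [7]. To our knowledge, none of the published work computes exact optima of the combined cost in polynomial time on general networks with an unbounded number of skills.

Smoothed analysis is due to Spielman and Teng [17]. Beier and Vöcking [4] show that binary problems with a perturbed linear objective have smoothed complexity polynomial in the size and the inverse noise exactly when they admit randomized pseudopolynomial algorithms. That criterion gives no algorithm for a strongly NP-hard problem such as ours, and our exponent depends on the noise. Angel et al. [2] find one local optimum of Max-Cut in smoothed polynomial time when all edge weights of a complete graph are perturbed.

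The closest exact result is that of Bilu, Daniely, Linial and Saks [5]. They solve dense and metric Max-Cut instances whose optimum survives all perturbations by a fixed factor $1+\varepsilon$. Our instances need not have such a margin.

We borrow several ideas. Guessing a solution on a random sample is the method of [3], and weighting by distances is used in [8]. Settling clear-cut variables and then re-estimating the others appears in [13]. Lemma 3 is a form of the deletion method [9]. That a shifted uniform variable stays uniform modulo its width is familiar from dithered quantization [16].

## 3 Problem Statement

Let $C$ be a set of $m$ experts. They are the nodes of a connected undirected graph $G$ with nonnegative edge weights and shortest-path distance $d$. A project requires skills $1,\dots,p$ with $p\ge2$, and $C_i\ne\emptyset$ is the set of holders of skill $i$. These sets may overlap arbitrarily. A *team* is a tuple $T=(T_1,\dots,T_p)$ with $T_i\in C_i$. We write $N=m+p$, and $\log$ has base 2.

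**Definition 1.** ***(Combined Cost [11])*** *Given prices $t$ and $\lambda\in[0,1)$, let $SD(T)=\sum_{i<j}d(T_i,T_j)$ and*
$$ComCost(T)=(p-1)(1-\lambda)\sum_i t(T_i)+2\lambda\, SD(T).$$

**Definition 2.** ***(Noisy Prices)*** *Each expert $e$ has an arbitrary base price $t_0(e)$. The prices $t(e)$ are independent and uniform on $[t_0(e),t_0(e)+\delta)$.*

From now on we measure prices in units of $\delta$, so the noise has width 1. The combined cost is then a positive multiple of
$$F(T)=\sum_i t(T_i)+\frac\beta p\,SD(T),\qquad \beta=\frac{2\lambda p}{(1-\lambda)(p-1)\delta}.$$

**Definition 3.** ***(Rivalry)*** *The rivals for skill $i$ are the members of*
$$D_i=\{f\in C_i:\ t_0(f)\le t_0(e)+1+\beta d(e,f)\text{ for all }e\in C_i\}.$$
*The rivalry of the instance is*
$$\kappa=\frac1p\sum_i|D_i|^2\,(1+\beta\operatorname{diam}D_i).$$

Holders who are too expensive to compete do not affect $\kappa$.

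**Definition 4.** ***(Stable Team)*** *A team is stable if replacing the holder of a single skill never strictly decreases $F$.*

These are the teams on which the replacement step of the Iterative Replace heuristic [11] makes no progress. Every optimal team is stable.

*Problem 1.* **(Exact Team Formation with Noisy Prices)** Given $G$, the sets $C_i$, the parameters $\lambda$ and $\delta$, the noisy prices, and a bound $K\ge\kappa$, find a team that minimizes $F$.

An algorithm may read as many binary digits of the prices as it needs. We omit polynomial factors in the encoding length of the other inputs. We first show what running time can be hoped for.

**Theorem 1.** *Under the randomized ETH, no algorithm solves Problem 1 with probability $2/3$ in time $f(K)N^{o(K^2)}$, for any computable $f$. This holds for each fixed $\lambda\in(0,1)$, with two holders per skill and all distances between distinct experts in $[1,2]$.*

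*Proof.* The randomized ETH says that 3-SAT has no bounded-error algorithm with time subexponential in the number of variables. It implies that no such algorithm detects a $b$-clique in an $n$-vertex graph in time $f(b)n^{o(b)}$ [6]. By adding universal vertices, assume that $b\ge4$ is a power of 4. Choose $\delta$ so that $\beta=4\sqrt b$.

*Encoding by signs.* Skill $i$ has two private holders $i^+$ and $i^-$, with base prices $2+\mu_i$ and $2$. A team is a vector $x\in\{\pm1\}^p$. Put $h_i=t(i^+)-t(i^-)$. Given coefficients $|Q_{ij}|\le\beta/p$, join $i^\sigma$ to $j^{\sigma'}$ by an edge of weight $\frac32+\sigma\sigma' pQ_{ij}/(2\beta)$, and join $i^+$ to $i^-$ with weight 1. These weights lie in $[1,2]$, so they are the distances, and $\kappa\le20\sqrt b$. Up to an additive constant, $2F$ equals
$$E(x)=\sum_ih_ix_i+\sum_{i<j}Q_{ij}x_ix_j.$$

*Blocks and groups.* Let $\Lambda(s)=\mathbb E|U-U'-s|$ for independent $U,U'$ uniform on $[0,1)$. Then
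$$\Lambda'(s)=-1+(s+1)_+^2-2s_+^2+(s-1)_+^2,\qquad \Lambda''(s)=2(1-|s|)_+.$$
Let $z_1<\dots<z_{4n}$ be symmetric about 0 with spacing $\zeta=1/(4nb)$. Form $b$ left blocks and $b$ right blocks of $M$ skills each, so $p=2bM$. Split each block into $\gamma=12n$ equal groups, one for each value $\mu\in\{z_l-1,z_l,z_l+1\}$, and give that value $\mu_i=\mu$ to the skills of the group. Let $\bar\Lambda(u)$ be the average of $\Lambda(u-\mu)$ over these values. It is even, and $\bar\Lambda''\le2/3$ with equality on $[-\frac12,\frac12]$. Hence
$$\bar\Lambda(u)\le\bar\Lambda(0)+u^2/3,\quad\text{with equality for }|u|\le\tfrac12.\tag{1}$$

*Reading vertices.* For $v=1,\dots,n$ define
$$\psi_v(u)=-\frac1{3\zeta^2}\sum_{r=0}^3(-1)^r\binom3r\Lambda'(u-z_{4v-3+r}).$$
The function $\sum_r(-1)^r\binom3r(s-r\zeta)_+^2$ is nonnegative, vanishes outside $(0,3\zeta)$, and has maximum $3\zeta^2/2$ at the midpoint. Therefore $|\psi_v|\le1$, and $\psi_v=1$ at the midpoint of $(z_{4v-3},z_{4v})$. Also, $\psi_v$ vanishes outside this interval and its translates by $\pm1$, so the $\psi_v$ have disjoint supports.

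For a left block $\alpha$, let $\hat\psi_{\alpha,v}(x)$ be the same expression with $\Lambda'(u-z_l)$ replaced by the mean sign of its group with $\mu=z_l$. Let
$$\mathrm{Score}(x)=\sum_{\alpha<\alpha'}\ \sum_{(v,v')\text{ adjacent}}\hat\psi_{\alpha,v}\,\hat\psi_{\alpha',v'}.$$
Its partial derivatives in the group means have absolute value at most $P=3bn\zeta^{-4}$. Put $\xi=1/(16b\gamma^2P^2)$. Let $y,y'$ be the vectors of mean signs of the left and right blocks. Let $O$ be a $b\times b$ Hadamard matrix divided by $\sqrt b$. We take the quadratic part of $E$ to be
$$-\tfrac32M\,y^{\mathsf T}Oy'-\xi M\,\mathrm{Score}(x).$$
Each coefficient has absolute value at most $3\sqrt b/p$, as required.

Set $\varepsilon=\xi/(100b\gamma P)$. The empirical distribution function of $s$ independent samples has uniform error above $\eta$ with probability at most $2e^{-2s\eta^2}$ [15]. So for some $M$ polynomial in $n$ and $b$, the following holds with probability $0.99$. In every group and for every $u$, the averages of $|h_i-u|$ and $\operatorname{sign}(u-h_i)$ are within $\varepsilon$ of $\Lambda(u-\mu)$ and $\Lambda'(u-\mu)$. Assume this, and put $E_0=-2b\bar\Lambda(0)$.

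*A clique exists.* Let $u\in\mathbb R^b$ list the midpoints that belong to its vertices, and let $u'=O^{\mathsf T}u$. All entries lie in $[-\frac12,\frac12]$. In each block set $x_i=1$ exactly when $h_i$ is below the block's entry of $u$ or $u'$. Ignoring the errors $\varepsilon$, equation (1) gives $y=2u/3$ and $y'=2u'/3$. The linear part of $E/M$ is then $E_0+\frac23\|u\|_2^2$, the Hadamard term is $-\frac23\|u\|_2^2$, and the score is $\binom b2$. The errors total at most $7b\varepsilon+\xi Pb\gamma\varepsilon\le\xi/4$. Thus
$$\min E/M\le E_0-\xi\left(\tbinom b2-\tfrac14\right).$$

*No clique exists.* Take any $x$. For a block $\alpha$ with mean sign $y_\alpha$, choose $u_\alpha$ with $\bar\Lambda'(u_\alpha)=y_\alpha$. For a group $g$ of this block with mean sign $y_g$, put $r_g=y_g-\Lambda'(u_\alpha-\mu)$. Apply $h_ix_i\ge ux_i-|h_i-u|$ with $u=u_\alpha+r_g/2$. Since $\Lambda''\le2$, the group average of $h_ix_i$ is at least
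$$u_\alpha y_g-\Lambda(u_\alpha-\mu)+r_g^2/4-\varepsilon.$$
The point $u_\alpha$ maximizes $uy_\alpha-\bar\Lambda(u)$, and by (1) this maximum is at least $\frac34y_\alpha^2-\bar\Lambda(0)$. The disjoint supports give $\mathrm{Score}(x)\le\binom b2-1+P\sum_g|r_g|$. Hence
$$\frac{E(x)}M\ge E_0+\tfrac34\|y-Oy'\|_2^2+\sum_g\left(\frac{r_g^2}{4\gamma}-\xi P|r_g|\right)-2b\varepsilon-\xi\left(\tbinom b2-1\right).$$
Each of the $2b\gamma$ summands is at least $-\gamma\xi^2P^2$, so their sum is at least $-\xi/8$. Thus $E(x)/M\ge E_0-\xi(\binom b2-\frac34)$.

The cost of an optimal team distinguishes the two cases. Since $K^2=400b$ and $N$ is polynomial in $n$ and $b$, the theorem follows. ∎

## 4 Algorithms

Throughout this section $\kappa\le K$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 4.1 Effective Prices

The *field* and the *effective prices* of a team $T$ are
$$\theta_T(e)=\frac\beta p\sum_jd(e,T_j),\qquad \pi_T(e)=t(e)+\theta_T(e).$$
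The MCC heuristic of [11] uses a quantity of this kind for a partial team. Almost surely, every team gives distinct effective prices to distinct experts.

**Lemma 1.** *If $T$ is stable, then $T_i$ minimizes $\pi_T$ over $C_i$. Moreover, $T_i$ belongs to*
$$D_i(t)=\{f\in C_i:\ t(f)\le t(e)+\beta d(e,f)\text{ for all }e\in C_i\}\subseteq D_i.$$

*Proof.* Replacing $T_i$ by $e$ changes $F$ by $\pi_T(e)-\pi_T(T_i)-\frac\beta p d(e,T_i)$. This is nonnegative, which gives the first claim. The second follows from $|\theta_T(e)-\theta_T(f)|\le\beta d(e,f)$. The inclusion follows from $t_0\le t<t_0+1$. ∎

### 4.2 The Guess and Refine Algorithm

We use one procedure twice: to find stable teams, and to count them in Section 4.4. We therefore state it in a general form.

**Definition 5.** ***(Comparison System)*** *A comparison system consists of the following.*

- *Nonempty sets $B_i\subseteq D_i$, with weights $\rho_i=(1+\beta\operatorname{diam}B_i)/p$.*
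- *A finite set of items. Under a field $\theta$, the value of an item is either a known constant, or a known constant plus $\theta(e)$ for a known expert $e$.*
- *For each skill $i$, a set $A_i$ of tests. A test is a pair of items, and its outcome says which value is smaller.*
- *For each skill $i$, a rule that maps any outcomes of the tests in $A_i$ to a member of $B_i$.*

*The weight of a test $a$ is $w_a=\sum_{i:a\in A_i}\rho_i$. A team $T$ solves the system if, under $\theta_T$, no test is tied and the rules return $T$. The margin $g_a$ is then the absolute difference of the two values in $a$.*

Note that $\sum_i\rho_i\le K$. Let $J=\lceil\log N\rceil$. The *scales* are the $L=2J+1$ numbers $\tau=2^J,2^{J-1},\dots,2^{-J}$. For a set $X$ of items, put
$$z_a(\tau)=\frac{w_a}\tau e^{-g_a/\tau},\qquad Z_X(\tau)=\sum_{a\not\subseteq X}z_a(\tau).$$

**Definition 6.** ***(Tame Margins)*** *The margins of a family of weighted tests are $H$-tame if some set $X$ of items satisfies*
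$$|X|\log L\le HL\qquad\text{and}\qquad\sum_\tau Z_X(\tau)^2\le HL.$$

Tameness is preserved when tests are removed, weights decrease or margins increase. The set $X$ contains the few items whose near ties matter for many skills. Algorithm 1 discovers these items and guesses their order. It handles the other near ties by sampling.

**Algorithm 1.** Guess and Refine

**Input:** a comparison system. **Output:** a team.

1. Let $\hat\theta$ be the field of any team in $\prod_iB_i$. Let $Y$ be an empty ordered list.
2. For $\tau=2^J,\dots,2^{-J}$, compute the margins $\hat g_a$ under $\hat\theta$ and do the following.
   - (a) While some test is not contained in $Y$ and a fair coin shows heads, draw such a test $a$ with probability proportional to $w_ae^{-\hat g_a/\tau}$. Insert each of its missing items into $Y$ at a uniformly random position.
   - (b) Predict each test from the order of $Y$ if it is contained in $Y$, and from $\hat\theta$ otherwise, breaking ties in a fixed way. Apply the rules to get a team $T'$.
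   - (c) Guess an integer $R\ge1$ with probability $2^{-R}$. Put each skill $i$ into a sample $S$ independently, with probability $r_i=\min(1,R\rho_i/\tau)$.
   - (d) For each $i\in S$, reverse the prediction of each $a\in A_i$ not contained in $Y$ independently, with probability $\frac12e^{-\hat g_a/\tau}$. Apply the rule of skill $i$ to get $T''_i$.
   - (e) For every expert $e$, set $\hat\theta(e)=\theta_{T'}(e)+\frac\beta p\sum_{i\in S}\big(d(e,T_i'')-d(e,T_i')\big)/r_i$.
3. Return $T''$ from the last round.

In the last round $\tau\le1/p\le\rho_i$, so all skills are sampled and $T''$ is a complete team.

**Lemma 2.** *Let $K\le N$ and $1\le H\le L$. If $T$ solves the system with $H$-tame margins, then Algorithm 1 returns $T$ with probability $2^{-O(HL)}$.*

*Proof.* Fix $X$ as in Definition 6. Then $|X|\le L^2$, at most $L^4$ tests are contained in $X$, and $Z_X(\tau)\le L$. Fix a linear order of the items that agrees with their values under $\theta_T$.

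Consider a *guided run*. It draws $S$ as the algorithm does, but all other choices are prescribed:

- Step (a) goes through the tests $a\subseteq X$ with $z_a(\tau)\ge L^{-4}$ in a fixed order. It draws those not yet contained in $Y$ and inserts their items in the correct order.
- Step (c) takes $R=64\max(1,\lceil\rho(W)/\tau\rceil)$, where $W=\{i:T'_i\ne T_i\}$ and $\rho(W)=\sum_{i\in W}\rho_i$.
- Step (d) produces the true outcomes, so $T_i''=T_i$.

The guided run returns $T$, and its lists $Y\subseteq X$ are not random. Define the *loss* of a prescribed choice as $-\ln$ of the probability that the algorithm makes it. The algorithm follows all prescriptions with probability $\mathbb E\,e^{-\text{total loss}}$, where the expectation is over the guided run. By Jensen's inequality, it suffices to show that the expected total loss is $O(HL)$.

*Accuracy.* Let $\varepsilon(e)=\hat\theta(e)-\theta_T(e)$. We claim that at the start of round $\tau$,
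$$\mathbb E\exp(4|\varepsilon(e)|/\tau)\le \exp(4)\quad\text{for every expert }e.\tag{2}$$
In the first round, $|\varepsilon(e)|\le\sum_i\rho_i\le\tau$. After round $\tau$,
$$\varepsilon(e)=\sum_{i\in W}\left(\frac{\mathbf 1[i\in S]}{r_i}-1\right)b_i,\qquad b_i=\frac\beta p\big(d(e,T_i)-d(e,T_i')\big).$$
The triangle inequality gives $|b_i|\le\rho_i$. Given the past, the summands are independent with mean zero, and those with $r_i=1$ vanish. The others have absolute value at most $\tau/R\le\tau/64$. Their variances sum to at most $\rho(W)\tau/R\le\tau^2/64$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(\pm8\varepsilon(e)/\tau)\le\exp(1)$. This proves (2) at scale $\tau/2$.

Let $\varepsilon_a$ be the sum of the absolute errors in the two values of test $a$. By (2) and Cauchy–Schwarz,
$$\mathbb E\exp(2\varepsilon_a/\tau)\le\exp(4).\tag{3}$$

*Loss in step (a).* Consider a test $a\subseteq X$ not yet contained in $Y$. In the first round, $z_a(\tau)\le w_a/\tau\le1$. In later rounds, $z_a(\tau)\le2z_a(2\tau)<2L^{-4}$. Thus $Z_Y(\tau)\le L+L^4$ throughout the step. A prescribed test $a$ is drawn with probability at least
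$$\frac{L^{-4}e^{-\varepsilon_a/\tau}}{\sum_{a'\not\subseteq Y}z_{a'}(\tau)e^{\varepsilon_{a'}/\tau}}.$$
By (3) and the concavity of the logarithm, the expected loss of the draw is $O(\log L)$. The insertions also lose $O(\log L)$. Each draw adds an item of $X$, so there are at most $|X|$ draws in the whole run. Including the coins, step (a) loses $O(|X|\log L+L)=O(HL)$ in expectation.

*Loss in steps (c) and (d).* After step (a) we have $Z_Y(\tau)\le Z_X(\tau)+1$. Let
$$\Phi=\sum_{a\not\subseteq Y}z_a(\tau)e^{\varepsilon_a/\tau}.$$
Minkowski's inequality and (3) give $\mathbb E\Phi^2=O\big((Z_X(\tau)+1)^2\big)$.

Tests contained in $Y$ are predicted correctly. Let $a$ be any other test.

- If its prediction is correct, keeping it loses at most $e^{-\hat g_a/\tau}\le e^{(\varepsilon_a-g_a)/\tau}$.
- If its prediction is wrong, then $\hat g_a+g_a\le\varepsilon_a$. Reversing it loses $\ln2+\hat g_a/\tau\le e^{(\varepsilon_a-g_a)/\tau}$, and this exponential is at least 1.

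Every skill in $W$ has a wrongly predicted test. Hence $\rho(W)\le\tau\Phi$ and $R\le64(\Phi+1)$. Guessing $R$ loses $R\ln2$. Since $r_i\le R\rho_i/\tau$, the loss of step (d), averaged over $S$, is at most $R\Phi$. The expected loss of the two steps is therefore $O(Z_X(\tau)^2+1)$. Summing over the scales gives $O(HL)$. ∎

### 4.3 Near Ties among Independent Values

Write $\|s\|$ for the distance from $s$ to the nearest integer. In this subsection each item $u$ has an independent uniform *phase* $\omega(u)\in\mathbb R/\mathbb Z$. The margin of $a=\{u,u'\}$ is $g_a=\|\omega(u)-\omega(u')\|$, which is uniform on $[0,\frac12]$.

**Lemma 3.** *Let $f_a\ge0$ be a function of $g_a$, and let $\sum_a\mathbb Ef_a\le\mu$. For $M>0$ and an integer $q\ge1$, with probability at least $1-(\mu/M)^q$ there is a set $X$ with $|X|\le2q$ and $\sum_{a\not\subseteq X}f_a\le M$.*

*Proof.* Sum $f_{a_1}\cdots f_{a_q}$ over all sequences in which each test contains an item that occurs in no earlier test. The margins in such a sequence are independent, so the expected sum is at most $\mu^q$. If no suitable $X$ exists, then summing over $a_q,a_{q-1},\dots,a_1$ in turn shows that the sum exceeds $M^q$. Apply Markov's inequality. ∎

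**Lemma 4.** *Let $\sum_aw_a\le K$ and let $h\ge1$ be an integer. If $N$ is large enough in terms of $K$ and $h$, the margins are $52(K^2+h)$-tame with probability at least $1-2^{-hL}$.*

*Proof.* Integration gives $\mathbb Ez_a(\tau)\le2w_a$ and $\mathbb E\sqrt{z_a(\tau)}\le4\sqrt{w_a\tau}$. Call $a$ *light* at scale $\tau$ if $w_a\le\tau/L^3$, and *heavy* otherwise.

For each scale, apply Lemma 3 to the light terms $z_a(\tau)$, with $\mu=2K$, $M=4K$ and $q=(h+1)L$. The light tests inside the resulting set contribute at most $2q^2/L^3\le1$. So all light terms at this scale sum to at most $5K$, except with probability $2^{-(h+1)L}$.

We treat the heavy terms of all scales together. Let
$$f_a=\sum_{\tau<w_aL^3}\min(1,z_a(\tau)).$$
At most $3\log L+1$ of these scales are at least $w_a$, and each contributes at most $2w_a$ to the mean. The smaller scales contribute at most $\sum_{\tau<w_a}4\sqrt{w_a\tau}\le14w_a$. Hence $\sum_a\mathbb Ef_a\le K(6\log L+16)\le L^{1/6}$.

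Apply Lemma 3 with $M=\sqrt L$ and $q=\lceil3(h+1)L/\log L\rceil$. Except with probability $2^{-(h+1)L}$, we get a set $X_0$ with $|X_0|\le 2q$ and $\sum_{a\not\subseteq X_0}f_a\le\sqrt L$. At most $\sqrt L$ tests not contained in $X_0$ have $z_a(\tau)\ge1$ at some scale. Add their items to $X_0$ and call the result $X$. Then $|X|\log L\le13hL$.

The heavy terms of $Z_X$ now sum to at most $\sqrt L$ over all scales. Therefore
$$\sum_\tau Z_X(\tau)^2\le2(5K)^2L+2L\le52K^2L.$$
The total failure probability is at most $(L+1)2^{-(h+1)L}\le2^{-hL}$. ∎

### 4.4 From Independent Values to Stable Teams

Let $\Omega=(\mathbb R/\mathbb Z)^C$, with the uniform probability measure $\operatorname{vol}$. For a fixed team $T$, the vector $\pi_T\bmod1$ is uniform on $\Omega$. A union bound over all teams would lose an exponential factor. The next lemma shows that for stable teams the loss is polynomial.

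**Lemma 5.** ***(Transfer)*** *Let $c\ge1$ be an integer, and let $N$ be large enough in terms of $K$ and $c$. For every measurable $\mathcal B\subseteq\Omega$,*
$$\Pr\big[\pi_T\bmod1\in\mathcal B\text{ for some stable }T\big]\le2^{-cL}+2^{O((K^2+c)L)}\operatorname{vol}(\mathcal B).$$

*Proof.* Use the weights $\rho_i$ for $B_i=D_i$, and let $\sigma_e=\sum_{i:e\in D_i}\rho_i$. Then $\sum_e\sigma_e\le K$. Consider a family of disjoint tests, one for each expert $e$, with weight $\sigma_e$ and margin $\|t(e)-t_0(e)\|$. These margins are independent and uniform on $[0,\frac12]$, as in Lemma 4. They do not depend on any team.

Call $t$ *regular* if these margins are $52(K^2+c)$-tame, none of them is zero, and every team has distinct effective prices. By Lemma 4, $t$ is regular with probability at least $1-2^{-cL}$.

For each team $T$, the map $\varphi_T(t)=(t+\theta_T)\bmod1$ is a measure-preserving bijection from the box of price vectors to $\Omega$. For $\omega\in\Omega$, let $\mathcal T(\omega)$ be the set of teams $T$ such that $\varphi_T^{-1}(\omega)$ is regular and $T$ is stable for those prices. The probability in the lemma is at most
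$$2^{-cL}+\sum_T\operatorname{vol}\{\omega\in\mathcal B:T\in\mathcal T(\omega)\}=2^{-cL}+\int_{\mathcal B}|\mathcal T(\omega)|\,d\omega.$$
It remains to bound $|\mathcal T(\omega)|$.

Fix $\omega$. Let $\Gamma_e$ be the set of numbers in $[0,1+\max_T\theta_T(e)]$ that are congruent to $\omega(e)-t_0(e)$ modulo 1. For $T\in\mathcal T(\omega)$ and $t=\varphi_T^{-1}(\omega)$, we have $0<t(e)-t_0(e)<1$. Thus
$$\pi_T(e)=t_0(e)+\min\{\gamma\in\Gamma_e:\gamma>\theta_T(e)\}.\tag{4}$$

Build a comparison system with $B_i=D_i$. For each expert $e$ it has an item of value $\theta(e)$, and a constant item for each $\gamma\in\Gamma_e$. The set $A_i$ compares $\theta(e)$ with each $\gamma\in\Gamma_e$, for all $e\in D_i$. The rule computes (4) from the outcomes and returns the member of $D_i$ with the smallest value. On inconsistent outcomes it returns any member. This system depends on $\omega$ but not on $T$ or $t$. By Lemma 1, every $T\in\mathcal T(\omega)$ solves it.

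We check that such a $T$ has tame margins. Each test of expert $e$ has weight $\sigma_e$. The test against the nearest $\gamma$ has margin at least $\|t(e)-t_0(e)\|$, so these nearest tests form a $52(K^2+c)$-tame family. The other points of $\Gamma_e$ lie at distances at least $\frac12,\frac32,\dots$ on either side of $\theta_T(e)$. At any scale they contribute at most
$$\frac{2\sigma_e}\tau\sum_{j\ge0}e^{-(j+1/2)/\tau}=\frac{\sigma_e}{\tau\sinh(1/(2\tau))}\le2\sigma_e.$$
Together they add at most $2K$ to each $Z_X(\tau)$. So the margins of $T$ are $O(K^2+c)$-tame.

By Lemma 2, one run of Algorithm 1 on this system returns each $T\in\mathcal T(\omega)$ with probability $2^{-O((K^2+c)L)}$. These probabilities sum to at most 1, which gives the required bound. ∎

### 4.5 The Exact Algorithm

The *price system* is the following comparison system. It has $B_i=D_i(t)$ and one item of value $t(e)+\theta(e)$ for each expert $e$. The tests of skill $i$ are all pairs in $B_i$. The rule returns the member that is smaller in all of its tests, or a fixed member if there is none. This system can be built without knowing the base prices.

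**Algorithm 2.** Listing All Stable Teams

**Input:** an instance of Problem 1 and an integer $c\ge1$. **Output:** a list of stable teams.

1. If $N$ is below a threshold that depends only on $K$ and $c$, use exhaustive search.
2. Otherwise run Algorithm 1 on the price system $\lceil N^{A(K^2+c)}\rceil$ times, where $A$ is a sufficiently large absolute constant.
3. Return the outputs that are stable.

**Theorem 2.** *Fix $K\ge1$ and an integer $c\ge1$. On every instance with noisy prices and rivalry at most $K$, Algorithm 2 takes time $N^{O(K^2+c)}$, up to a factor that depends on $K$ and $c$. With probability at least $1-N^{-c}$ over the prices and its own choices, it returns all stable teams. In that event there are only polynomially many stable teams, and the cheapest of them solves Problem 1.*

*Proof.* We may assume that $N$ is large. Consider the tests formed by all pairs within the sets $D_i$, weighted as in Definition 5 with $B_i=D_i$. They do not depend on $t$, and their total weight is at most $K$.

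Apply Lemma 4 to these tests with an integer $h$, and let $\mathcal B\subseteq\Omega$ be the set of phases for which its conclusion fails. Then $\operatorname{vol}(\mathcal B)\le2^{-hL}$. For a suitable $h=O(K^2+c)$, Lemma 5 shows that no stable team has $\pi_T\bmod1\in\mathcal B$, except with probability $2\cdot2^{-cL}\le N^{-2c}$.

Assume this event. By Lemma 1, almost surely every stable team $T$ solves the price system. That system has a subset of the above tests, with no larger weights. Its margins satisfy $|\pi_T(e)-\pi_T(f)|\ge\|\pi_T(e)-\pi_T(f)\|$. They are therefore $O(K^2+c)$-tame.

By Lemma 2, each run returns each stable team with probability at least some $q=N^{-O(K^2+c)}$. There are consequently at most $1/q$ stable teams. After $q^{-1}\ln(N^{2c}/q)$ runs, all of them have appeared, except with probability $N^{-2c}$.

Each run uses polynomially many arithmetic operations, and finite precision suffices. Indeed, all values $R\ge2N^2$ act identically. So every comparison that depends on the prices compares a nonzero integer linear form in $t$ with a constant, from a fixed family of $2^{\mathrm{poly}(N)}$ such comparisons. This includes comparisons between the costs of two teams. Except with probability $2^{-N}$, all of them are decided by polynomially many digits. The random choices can be simulated to exponentially small error with polynomially many bits. The total failure probability is at most $N^{-c}$. ∎

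## 5 Top-k Teams and the Tradeoff Curve

A project manager often wants alternatives to the best team, and may not know $\lambda$ in advance. Theorem 2 covers both situations.

### 5.1 Exact Top-k Teams

**Corollary 1.** *Whenever Algorithm 2 returns all stable teams, the $k$ best teams can be listed in order of cost in additional time $k\cdot\mathrm{poly}(N)$, for every $k$.*

*Proof.* Put all stable teams into a priority queue. Repeatedly output a cheapest team in the queue, and insert those of its single replacements that have not been seen before. A cheapest team not yet output is either stable or has a strictly cheaper single replacement, which has already been output. In both cases it is in the queue. ∎

### 5.2 All Values of the Tradeoff Parameter

**Theorem 3.** *Fix $K$. Let the prices be noisy, and let $\beta_0$ correspond to some $\lambda_0<1$. Suppose that the rivalry at $\lambda_0$ is at most $K$ and that $\beta_0\operatorname{diam}G\le N$. In time $N^{O(K^2)}$ one can compute a list that, with probability at least $1-1/N$, contains an optimal team for every $\lambda\in[0,\lambda_0]$ simultaneously.*

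*Proof.* Assume $N\ge4$ and write $\beta=s\beta_0$ with $s\in[0,1]$. The rivalry is nondecreasing in $s$. Run Algorithm 2 with $c=17$ at each multiple $s$ of $\varepsilon=N^{-14}$. All runs succeed, except with probability $2N^{-3}$.

Let $\ell_T(t)$ be the length of the interval of values $s$ at which $T$ is optimal. The closed intervals of positive length cover $[0,1]$. It therefore suffices to show that no team is likely to have $0<\ell_T(t)<\varepsilon$.

The pairs $(t,s)$ at which $T$ is optimal form a convex set. So $\ell_T$ is concave on the projection $P_T$ of this set to the box of prices. For fixed $s$ the optimal team is almost surely unique. To see this, note that teams with different multisets of experts almost surely differ in cost. Optimal teams with the same multiset have the same field, and so coincide by Lemma 1. Hence $\sum_T\int\ell_T\,dt=1$.

Call $T$ *wide* if $\ell_T\ge\ell_0=N^{-5}$ at some price vector. Let $\eta=N^{-3}$. Except with probability $2N^{-2}$, the vector $t$ has distinct entries and lies at distance at least $\eta$ from the boundary of the box. We claim that every $T$ with $\ell_T(t)>0$ is then wide.

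Choose $s$ at which $T$ is optimal and its effective prices are distinct. Rank the experts $0,\dots,m-1$ by effective price, and raise each price by $\eta/m$ times its rank. Let another team differ from $T$ in $j$ skills. By Lemma 1, its cost rises by at least $j\eta/m$ more than that of $T$. Changing $s$ to $s'$ alters the difference of the two costs by at most $jN|s-s'|$. So $T$ is optimal at the new prices whenever $|s-s'|\le\ell_0$, which proves the claim.

For a wide team and $u\in[0,1]$, concavity shows that $\{\ell_T\ge u\ell_0\}$ contains a copy of $P_T$ scaled by $1-u$. Therefore
$$\operatorname{vol}\{t\in P_T:\ell_T<\varepsilon\}\le\frac{m\varepsilon}{\ell_0}\operatorname{vol}P_T,\qquad\int\ell_T\,dt\ge\frac{\ell_0}{m+1}\operatorname{vol}P_T.$$
Summing over wide teams bounds the probability of a short interval by $m(m+1)\varepsilon/\ell_0^2\le N^{-2}$. The three failure probabilities sum to at most $1/N$. ∎

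## 6 Conclusions

We have shown that one uniformly perturbed price per expert makes bi-objective team formation exactly solvable in polynomial time, with high probability, when the rivalry is bounded. This holds however many skills share a price. The algorithm lists all stable teams, from which the exact top-$k$ teams follow. Under an additional bound on the diameter, it gives the tradeoff curve up to $\lambda_0$. The quadratic dependence of the exponent on the rivalry is necessary under the randomized ETH.

The results concern complexity: the constants are large, and we report no experiments. The algorithm does not certify that its list is complete, and the transfer lemma uses the uniform shape of the noise. Pareto-optimal teams that minimize no linear combination of the two costs are not covered. These three questions remain open.
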